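\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\K{\mathbf{K}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bp{\mathbf{p}}
\def\bv{\mathbf{v}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\rank{{\rm rank}\,}

\begin{document}

\title{Minimizing a sum of rational functions:\\ an elementary convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bugarin, Henrion and Lasserre introduced a hierarchy of semidefinite relaxations whose values
converge to the minimum of a sum of rational functions on a compact semialgebraic set.
We give a short proof of this convergence that uses no Positivstellensatz, measure theory,
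duality or polynomial approximation. It needs only compactness and the vanishing of a derivative
at a minimum. Convergence of the sparse hierarchy then follows with the Weierstrass theorem.
We also prove the accompanying rank tests, after correcting some hypotheses of the original
statements.
\end{abstract}

\section{Introduction}

This note is about the problem
\begin{equation}\label{pb}
f^*:=\inf_{\bx\in\K}f(\bx),\qquad f:=\sum_{i=1}^Nf_i,\qquad f_i:=\frac{p_i}{q_i},
\end{equation}
with compact feasible set
\[
\K:=\{\bx\in\R^n\::\:g_j(\bx)\geq0,\ j=1,\ldots,m\}.
\]
The data $p_i,q_i,g_j$ are real polynomials, and every $q_i$ is positive on $\K$.

Bugarin, Henrion and Lasserre \cite{bhl} write (\ref{pb}) as a generalized moment problem (GMP)
with one measure per fraction, and relax it to a hierarchy of semidefinite programs (SDP).
Their main theorem \cite[Theorem 2.2]{bhl} says that the optimal values increase to $f^*$,
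and \cite[Theorem 3.2]{bhl} extends it to sparse data. They pass to a limit of moment sequences,
represent the limits by measures through Putinar's theorem \cite{putinar}, and compare these
measures by moment determinacy.

The simplest proof we know of is due to Guo, Wang and Zheng \cite[Theorems 3.1 and 3.3]{gwz}.
They work with the dual programs, approximate the fractions from below by the Stone--Weierstrass
theorem, and apply Putinar's Positivstellensatz $N$ times.

Both proofs leave the main work to Putinar's theorem. Indeed, for $N=1$ and $q_1=1$ the statement
is the convergence theorem of \cite{lasserre}, which is Putinar's theorem in dual form.
A complete argument along these lines must therefore include a proof of it. The usual ones go
through separation and the spectral theorem \cite{putinar}, through P\'olya's theorem
\cite{schweighofer}, or through separation, the Krein--Milman theorem and the Taylor polynomials
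of $\sqrt{1-t}$ \cite[Theorems 2.5 and 4.5]{bss}.

Our aim is to dispense with both Putinar's theorem and the reduction to it. Two observations
are enough.
\begin{itemize}
\item The untruncated constraints are preserved when all the functionals are reweighted by the
same square. Differentiating along the weights $(1+th)^2$ then shows that successive minimization
of the cost, the first moments and the masses ends at a point evaluation.
\item If one normalizes the total mass, compactness has nothing to do with the denominators.
Their positivity is needed only at the point just found, so it never has to be certified.
\end{itemize}
The whole convergence proof consists of Section \ref{infinite} and the proof of
Theorem \ref{th-dense}(a). It is comparable in length to the reduction of \cite{gwz} alone.

The ingredients have precedents. Reweighting is called localization in \cite{bss}, where it is
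used to show that extreme states are multiplicative. This is the closest argument to ours that
we know. Barak, Kothari and Steurer \cite{bks} reweight by sums of squares in order to fix
variables approximately. Lemma \ref{key} is Rayleigh's principle that a minimizer of a quotient of
quadratic forms is an eigenvector. Successive minimization is a classical way to find an extreme
point, and the moment bounds and the passage to the limit are standard. What we contribute is
their combination into a direct proof.

Section \ref{dense} treats the dense hierarchy, whose convergence is proved under exactly the
hypotheses of \cite{bhl}, and Section \ref{sparse} treats the sparse one. The dense rank test and
the sparse theorem are not correct as printed in the February 2011 version of \cite{bhl}, to which
all our references point. We prove corrected statements, and Section \ref{examples} gives a
counterexample to justify each change.

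\section{Dense relaxations}\label{dense}

\subsection{Infinite-dimensional formulation}\label{infinite}

Put $g_0:=1$, and let $Q$ be the set of finite sums of polynomials $s^2g_j$ with $s\in\R[\bx]$ and
$0\leq j\leq m$. Throughout Section \ref{dense} we make the assumption of \cite{bhl}.

\begin{assumption}\label{arch}
There is $M$ such that $M-\Vert\bx\Vert^2\in Q$.
\end{assumption}

We may take $M\geq1$. Then
\begin{equation}\label{bound}
M^{|\alpha|}\pm\bx^\alpha\in Q,\qquad\forall\alpha\in\N^n.
\end{equation}
Indeed $M-x_l^2\in Q$, so the first identity below gives $M^{|\alpha|}-\bx^{2\alpha}\in Q$ by
induction on $|\alpha|$, and the second gives (\ref{bound}):
\begin{align*}
M^{|\alpha|+1}-x_l^2\bx^{2\alpha}&=M(M^{|\alpha|}-\bx^{2\alpha})+\bx^{2\alpha}(M-x_l^2),\\
2(M^{|\alpha|}\pm\bx^\alpha)&=(1\pm\bx^\alpha)^2+(M^{|\alpha|}-\bx^{2\alpha})+(M^{|\alpha|}-1).
\end{align*}

Let $\cC$ be the set of tuples $L=(L_1,\ldots,L_N)$ of linear functionals on $\R[\bx]$ such that,
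for all $i$ and all $h\in\R[\bx]$,
\begin{equation}\label{setc}
L_i\geq0\ \mbox{ on }Q,\qquad L_i(hq_i)=L_1(hq_1),\qquad L_1(1)+\cdots+L_N(1)=1.
\end{equation}
These are the GMP constraints of \cite{bhl}, with functionals in place of measures and with the
total mass normalized in place of $L_1(q_1)$. By (\ref{bound}) we have
$|L_i(\bx^\alpha)|\leq M^{|\alpha|}$. Thus $\cC$ is a closed subset of a countable product of
compact intervals, so it is compact for pointwise convergence.

For $\bv\in\R[\bx]^N$ write $L(\bv):=\sum_iL_i(v_i)$. Let $\bp:=(p_1,\ldots,p_N)$ and
$\be:=(1,\ldots,1)$, and let $\be_1,\ldots,\be_N$ be the unit vectors. If $s\in\R[\bx]$ and
$L(s^2\be)>0$, define the reweighted tuple $L^s$ by
\[
L^s(\bv):=\frac{L(s^2\bv)}{L(s^2\be)}.
\]
Call $\cD\subseteq\cC$ {\it stable} if it contains all the reweightings of its elements.
The set $\cC$ is stable, because $s^2Q\subseteq Q$ and $h$ may be replaced by $s^2h$ in
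(\ref{setc}).

\begin{lemma}\label{key}
Let $\cD\subseteq\cC$ be nonempty, compact and stable. Let $\bv\in\R[\bx]^N$ and
$\lambda:=\min_{L\in\cD}L(\bv)$. Then every minimizer $L$ satisfies
\begin{equation}\label{eigen}
L(h\bv)=\lambda\,L(h\be),\qquad\forall h\in\R[\bx],
\end{equation}
and the set of minimizers is again nonempty, compact and stable.
\end{lemma}

\begin{proof}
As $L(\be)=1$, the tuple $L^{1+th}$ is defined for all real $t$ near $0$. It belongs to $\cD$, so
\[
L\big((1+th)^2(\bv-\lambda\be)\big)\geq0,
\]
with equality at $t=0$. The derivative at $t=0$ must vanish, and this is (\ref{eigen}).
The minimizers form a nonempty compact set by continuity. This set is stable because
(\ref{eigen}) with $h=s^2$ reads $L^s(\bv)=\lambda$.
\end{proof}

\begin{theorem}\label{th-point}
If $L(\bp)\leq0$ for some $L\in\cC$, then $f(\ba)\leq0$ for some $\ba\in\K$.
\end{theorem}

\begin{proof}
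Starting from $\cC$, apply Lemma \ref{key} in turn with
\[
\bv=\bp,\quad x_1\be,\ldots,x_n\be,\quad\be_1,\ldots,\be_N,
\]
each time to the set of minimizers of the previous step. Call the minimum values $\lambda$,
$a_1,\ldots,a_n$, $w_1,\ldots,w_N$, so that $\lambda\leq0$, and let $L$ belong to the last set.
By (\ref{eigen}), $L(x_lh\be)=a_lL(h\be)$ for all $l$ and $h$. Hence $L(h\be)=h(\ba)$, where
$\ba=(a_1,\ldots,a_n)$. By (\ref{eigen}) again,
\[
L_i(h)=L(h\be_i)=w_i\,h(\ba).
\]
Now $g_j(\ba)=L(g_j\be)\geq0$, so $\ba\in\K$. By (\ref{setc}), the number $\tau:=w_iq_i(\ba)$
does not depend on $i$. It is positive because $\sum_iw_i=1$ and every $q_i(\ba)>0$.
Finally, $\tau f(\ba)=\sum_iw_ip_i(\ba)=\lambda\leq0$.
\end{proof}

\subsection{The dense SDP hierarchy}

Write $\R[\bx]_k$ for the polynomials of degree at most $k$. We identify a truncated moment
sequence with its linear functional $L$. The localizing matrix $M_k(gL)$ is the matrix, in the
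monomial basis, of the form $(s,t)\mapsto L(gst)$ on $\R[\bx]_k$. For $g=1$ it is the moment
matrix $M_k(L)$.

Put $u_i:=\lceil(\deg q_i)/2\rceil$ and $r_j:=\lceil(\deg g_j)/2\rceil$, and number the fractions
so that $u_1\leq\cdots\leq u_N$. Let $k$ be large enough that all the data lie in $\R[\bx]_{2k}$.
The relaxation of order $k$ in \cite{bhl} has as unknowns $N$ functionals on $\R[\bx]_{2k}$:
\begin{equation}\label{sdp}
\begin{array}{rll}
f^*_k:=\inf&\displaystyle\sum_{i=1}^NL_i(p_i)\\
\mbox{s.t.}&M_{k-r_j}(g_jL_i)\succeq0,&i=1,\ldots,N,\ j=0,\ldots,m,\\
&L_1(q_1)=1,\\
&L_i(hq_i)=L_1(hq_1),&h\in\R[\bx]_{2(k-u_i)},\ i=2,\ldots,N.
\end{array}
\end{equation}
The matrix inequalities say that $L_i(s^2g_j)\geq0$ whenever $\deg s\leq k-r_j$. So any fixed
element of $Q$ has a nonnegative value under all feasible $L_i$ once $k$ is large.

For the rank test put $r:=\max\{1,r_1,\ldots,r_m\}$, $d_1:=r$, and $d_i:=\max\{r,u_i+1\}$ for
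$i\geq2$. The statement in \cite{bhl} has $u_i$ in place of $d_i$, which is not enough
(Section \ref{ex-rank}).

\begin{theorem}\label{th-dense}
Under Assumption \ref{arch}:
\begin{enumerate}
\item[(a)] $f^*_k\uparrow f^*$ as $k\to\infty$.
\item[(b)] Suppose that an optimal solution of (\ref{sdp}) satisfies
$\rank M_k(L_i)=\rank M_{k-d_i}(L_i)$ for every $i$. Then these ranks have a common value $R$,
$f^*_k=f^*$, and $R$ global minimizers can be extracted.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Restriction of functionals shows that $f^*_k\leq f^*_{k+1}$. For $\ba\in\K$, the functionals
$h\mapsto h(\ba)/q_i(\ba)$ are feasible with cost $f(\ba)$, so $f^*_k\leq f^*$.

It remains to show that $f^*\leq c$ for every real $c>\sup_kf^*_k$. Replacing $p_1$ by $p_1-cq_1$
lowers $f$ and every $f^*_k$ by $c$, so we may assume $c=0$. For each $k$ choose a feasible tuple
$L^{(k)}$ with $L^{(k)}(\bp)<0$, and extend it by zero to the monomials of degree above $2k$.
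By (\ref{bound}), for each fixed $\alpha$ and all large $k$,
\[
|L^{(k)}_i(\bx^\alpha)|\leq M^{|\alpha|}L^{(k)}_i(1),\qquad i=1,\ldots,N.
\]
Since $L^{(k)}_1(q_1)=1$, this forces $L^{(k)}_1(1)>0$ for large $k$. We can therefore divide
$L^{(k)}$ by its total mass $L^{(k)}(\be)>0$. Each moment is then bounded in $k$, so a diagonal
subsequence converges pointwise to a tuple $L$. Each single equation or inequality in (\ref{setc})
holds for all large $k$, and so it holds in the limit. Thus $L\in\cC$ and $L(\bp)\leq0$, and
Theorem \ref{th-point} gives $f^*\leq0$.
\end{proof}

Part (b) is independent of (a) and is a matter of linear algebra. The next lemma is due to Curto
and Fialkow \cite{cf}. For completeness we include the known proof by multiplication operators;
see for instance \cite{lq}.

\begin{lemma}\label{flat}
Let $L$ be a nonzero functional on $\R[\bx]_{2k}$ with $M_{k-r_j}(g_jL)\succeq0$ for
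$j=0,\ldots,m$. Suppose that $\rank M_k(L)=\rank M_{k-d}(L)=R$, where $r\leq d\leq k$.
Then $L$ is integration against a positive measure whose support $A\subseteq\K$ has $R$ points.
Moreover, for each $\ba\in A$ some $\ell_\ba\in\R[\bx]_{k-d}$ equals $1$ at $\ba$ and $0$ on the
rest of $A$.
\end{lemma}

\begin{proof}
Let $E$ be the quotient of $\R[\bx]_k$ by the kernel of the form $L(st)$. It is a Euclidean space
of dimension $R$. By the rank condition, every class has a representative of degree less than $k$.
For $s,t$ of degree less than $k$,
\[
\langle[x_ls],[t]\rangle=\langle[s],[x_lt]\rangle,\qquad
\langle[x_ls],[x_{l'}t]\rangle=\langle[x_{l'}s],[x_lt]\rangle.
\]
The first identity shows that $X_l[s]:=[x_ls]$ is a well defined symmetric operator on $E$.
The second shows that these operators commute. Also $[s]=s(X_1,\ldots,X_n)[1]$ for
$\deg s\leq k$. Expanding $[1]$ in an orthonormal basis of joint eigenvectors gives
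\[
L(st)=\sum_{\ba\in A}w_\ba\,s(\ba)t(\ba),\qquad s,t\in\R[\bx]_k,
\]
where $A$ lists the $R$ joint eigenvalues and $w_\ba\geq0$. This form has rank $R$ on
$\R[\bx]_{k-d}$. Hence every $w_\ba>0$, and evaluation on $A$ maps $\R[\bx]_{k-d}$ onto $\R^R$.
So the points are distinct and the $\ell_\ba$ exist. Finally,
$w_\ba g_j(\ba)=L(\ell_\ba^2g_j)\geq0$.
\end{proof}

\begin{proof}[Proof of (b)]
Since $L_i(q_i)=1$, Lemma \ref{flat} represents $L_i$ by a measure $\mu_i$ with finite support
$A_i\subseteq\K$, and $\nu_i:=q_i\mu_i$ is a probability measure with the same support.
Fix $i\geq2$. The measures $\nu_i$ and $\nu_1$ have the same moments up to degree $2(k-u_i)$.
Take the polynomials $\ell_\ba$, $\ba\in A_i$, and replace one of them by $1$ minus the sum of the
others, so that they have no common zero. Then
\[
\sum_{\ba\in A_i}\ell_\ba(\bx)^2\,\Vert\bx-\ba\Vert^2
\]
is nonnegative, has degree at most $2(k-u_i)$, and vanishes exactly on $A_i$. Integrating it shows
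that $A_1\subseteq A_i$. Integrating the $\ell_\ba$ then shows that $\nu_1=\nu_i$. Therefore
\[
f^*\geq f^*_k=\sum_{i=1}^N\int f_i\,d\nu_i=\int f\,d\nu_1\geq f^*.
\]
So all points of $A_1$ are global minimizers. They are computed as the joint eigenvalues in
Lemma \ref{flat}.
\end{proof}

\section{Sparse relaxations}\label{sparse}

\subsection{Sparse formulation}

We keep the setting of \cite[Section 3.1]{bhl}. The sets $I_1,\ldots,I_N$ cover
$\{1,\ldots,n\}$, and $\bx_I$ denotes the variables indexed by $I$. Given $M$ with
$\Vert\bx\Vert^2\leq M$ on $\K$, one adds the redundant constraints
$g_{m+i}:=M-\Vert\bx_{I_i}\Vert^2\geq0$. The constraint indices are partitioned into sets $J_i$
with $m+i\in J_i$. The polynomials $p_i$, $q_i$ and $g_j$, $j\in J_i$, depend on $\bx_{I_i}$ only.
Let
\[
\K_i:=\{\bx_{I_i}\::\:g_j(\bx_{I_i})\geq0,\ j\in J_i\}.
\]
The description of each $\K_i$ satisfies Assumption \ref{arch}.

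\begin{assumption}\label{rip}
Each $q_i$ is positive on $\K_i$, and the running intersection property holds: for each $i\geq2$
there is $j<i$ with $I_i\cap(I_1\cup\cdots\cup I_{i-1})\subseteq I_j$.
\end{assumption}

Positivity on $\K_i$ is used tacitly in \cite{bhl}, where $q_i\mu_i$ is treated as a probability
measure on $\K_i$. Positivity on $\K$ alone is not enough (Section \ref{ex-sparse}).

The next lemma removes the last block. It adapts the splitting argument of Grimm, Netzer and
Schweighofer \cite[Lemma 3]{gns}, with the classical Lipschitz envelope taking care of the
constraints. For $N\geq2$ put $I':=I_1\cup\cdots\cup I_{N-1}$, $S:=I_N\cap I'$,
$F:=f_1+\cdots+f_{N-1}$ and
\[
\K':=\{\bx_{I'}\::\:\bx_{I_i}\in\K_i,\ i<N\}.
\]

\begin{lemma}\label{split}
If $f>c$ on $\K$, there is $h\in\R[\bx_S]$ such that $f_N>h$ on $\K_N$ and $F+h>c$ on $\K'$.
\end{lemma}

\begin{proof}
If $\K_N$ is empty, take a large constant. Otherwise consider
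$\varphi(\bx,\bz):=F(\bx)+f_N(\bz)-c$ on the compact set $\K'\times\K_N$. It is positive where
$\bx_S=\bz_S$, since such a pair defines a point of $\K$. So $\Vert\bx_S-\bz_S\Vert$ is bounded
away from zero on the compact set $\{\varphi\leq0\}$. Hence there are $T,\varepsilon>0$ with
$\varphi+T\Vert\bx_S-\bz_S\Vert\geq\varepsilon$ on $\K'\times\K_N$. The function
\[
H(\xi):=\min_{\bz\in\K_N}\big(f_N(\bz)+T\Vert\xi-\bz_S\Vert\big),\qquad\xi\in\R^S,
\]
is $T$-Lipschitz. It satisfies $H\leq f_N$ on $\K_N$ and $F+H\geq c+\varepsilon$ on $\K'$.
By the Weierstrass theorem, choose a polynomial $h$ with $H-\varepsilon<h<H$ on the ball
$\Vert\xi\Vert^2\leq M$.
\end{proof}

\subsection{The sparse SDP hierarchy}

The sparse GMP of \cite{bhl} has one measure on each $\K_i$. Accordingly, its relaxation of order
$k$ has one functional $L_i$ on each $\R[\bx_{I_i}]_{2k}$:
\begin{equation}\label{ssdp}
\begin{array}{rll}
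f^*_k:=\inf&\displaystyle\sum_{i=1}^NL_i(p_i)\\
\mbox{s.t.}&M_{k-r_j}(g_jL_i)\succeq0,&i=1,\ldots,N,\ j\in J_i\cup\{0\},\\
&L_i(q_i)=1,&i=1,\ldots,N,\\
&L_i(hq_i)=L_j(hq_j),&i<j,\ h\in\R[\bx_{I_i\cap I_j}],\\
&&\deg h+\max\{\deg q_i,\deg q_j\}\leq2k.
\end{array}
\end{equation}
The display in \cite[Section 3.2]{bhl} uses one moment sequence for all the measures, which cannot
be taken literally (Section \ref{ex-sparse}). Let $M_k(L_i,I)$ be the submatrix of $M_k(L_i)$
indexed by the monomials in $\bx_I$, and now put $d_i:=\max_{j\in J_i}r_j\geq1$. When the $L_i$ do
come from one sequence, the rank conditions below are exactly those of \cite[Theorem 3.2]{bhl}.

\begin{theorem}\label{th-sparse}
Under Assumption \ref{rip}:
\begin{enumerate}
\item[(a)] The values of (\ref{ssdp}) satisfy $f^*_k\uparrow f^*$ as $k\to\infty$.
\item[(b)] Suppose that an optimal solution of (\ref{ssdp}) satisfies
$\rank M_k(L_i)=\rank M_{k-d_i}(L_i)$ for every $i$, and
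\begin{equation}\label{overlap}
\rank\big(M_k(L_i,I_i\cap I_j)+M_k(L_j,I_i\cap I_j)\big)=1
\end{equation}
whenever $i<j$ and $I_i\cap I_j\neq\emptyset$. Then $f^*_k=f^*$, and finitely many global
minimizers can be extracted.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As before, $f^*_k\leq f^*_{k+1}\leq f^*$. We show by induction on $N$ that if $f>c$ on $\K$,
then $f^*_k\geq c$ for large $k$. For $N=1$ this follows from Theorem \ref{th-dense}(a).

For $N\geq2$, take $h$ from Lemma \ref{split} and $j<N$ with $S\subseteq I_j$. Apply
Theorem \ref{th-dense}(a) to the single fraction $(p_N-hq_N)/q_N$, which is positive on $\K_N$.
It shows that, for large $k$, every feasible solution of (\ref{ssdp}) satisfies
$L_N(p_N)\geq L_N(hq_N)=L_j(hq_j)$. Hence
\[
\sum_{i=1}^NL_i(p_i)\geq\sum_{i=1}^{N-1}L_i(p_i)+L_j(hq_j).
\]
The tuple $(L_1,\ldots,L_{N-1})$ is feasible for the relaxation with $N-1$ blocks in which $p_j$
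is replaced by $p_j+hq_j$, and the right-hand side is its cost. That problem has objective
$F+h>c$ on $\K'$. By induction the cost is at least $c$ for large $k$.

(b) We argue as in \cite{sparse}. Lemma \ref{flat} represents $L_i$ by a measure $\mu_i$ with
finite support $A_i\subseteq\K_i$. The matrix in (\ref{overlap}) is the moment matrix of the sum
of the marginals of $\mu_i$ and $\mu_j$ on their shared variables. It has rank one and $k\geq1$,
so this sum has a single atom. Thus every element of $A_1\times\cdots\times A_N$ consists of the
projections of one point of $\K$. The product of the probability measures $q_i\mu_i$ thereby
defines a probability measure $\nu$ on $\K$, and $\int f\,d\nu=\sum_iL_i(p_i)=f^*_k\leq f^*$.
So $f^*_k=f^*$, and every atom of $\nu$ is a global minimizer.
\end{proof}

The value of each GMP lies between the values $f^*_k$ of its relaxations and $f^*$. So the
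exactness of the two GMP formulations \cite[Theorems 2.1 and 3.1]{bhl} follows as well. In the
dense case one first adds a redundant ball constraint, and in the sparse case one needs
Assumption \ref{rip}.

\section{Examples}\label{examples}

These examples explain where our statements differ from those of \cite{bhl}. None of them affects
Theorem \ref{th-dense}(a).

\subsection{The shift in the dense rank test}\label{ex-rank}

Let $n=1$, $g_1=1-x^2$ and
\[
f_1=\frac{x}{1+x^2},\qquad f_2=\frac{-x}{1+x^2}.
\]
Then $f^*=0$ and $u_1=u_2=r=1$. At order $k=1$ the linear constraints of (\ref{sdp}) are just
$L_i(1+x^2)=1$. From $L_i((1\pm x)^2)\geq0$ we get $L_i(p_i)\geq-1/2$, with equality for the
measures $\mu_1=\frac12\delta_{-1}$ and $\mu_2=\frac12\delta_1$. This optimal solution has
$\rank M_1(L_i)=\rank M_0(L_i)=1$, yet $f^*_1=-1$. So the shift $u_i$ is too small, even when
$u_i\geq r$.

The degrees of the constraints matter too. Let $N=1$, $p_1=x$, $q_1=1$, $g_1=1-x^2$ and $g_2=x^3$.
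Then $\K=[0,1]$ and $f^*=0$. The identity
\[
1+3x=4g_2+\tfrac12(1+2x)^2\big((1-x)^2+g_1\big)
\]
gives $f^*_2\geq-1/3$. The moments of $\frac89\delta_{-1/2}+\frac19\delta_1$ are feasible at
order $2$ and attain this value, and $\rank M_2(L_1)=\rank M_1(L_1)=2$. So the shift $u_i+1$ is
not enough by itself either.

\subsection{The hypotheses of the sparse theorem}\label{ex-sparse}

Take two blocks with $q_1=1$ and $q_2=2$. A common moment sequence would have to satisfy both
$L(1)=1$ and $2L(1)=1$, so every relaxation would be infeasible. This is why (\ref{ssdp}) has one
functional per block.

Next let $I_1=I_2=\{1\}$, $\K_1=[-1,1]$ and $\K_2=[\frac12,1]$, with $p_1=-1$, $q_1=x$, $p_2=0$
and $q_2=1$. Both denominators are positive on $\K=[\frac12,1]$, and $f^*=-2$. Adding $t\delta_0$
to $L_1$, with $t>0$, preserves feasibility in (\ref{ssdp}) and lowers the cost by $t$. Hence
$f^*_k=-\infty$ for every $k$. This is why we ask for $q_i>0$ on $\K_i$.

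\section{Conclusion}

To prove that the relaxations of Bugarin, Henrion and Lasserre converge, one does not need to
represent every positive functional by a measure, or every positive polynomial by weighted
squares. It is enough to find one good point, and first-order optimality under reweighting by
squares produces it. The sparse case follows by removing one block at a time.

Because it rests on compactness, the argument gives no rate of convergence. For a rate, obtained
from degree bounds in Putinar's theorem, see \cite[Section 3.2]{gwz}.

\end{document}
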